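# The Price of Key Reuse in Black-Box Semantic Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box semantic watermark sees a generator only through completed samples and must survive edits that roughly preserve an output's embedding. Yossef, Patashnik and Zamir gave such a watermark, which preserves the distribution of one output and is detected from a batch. We determine the cost of preserving the joint distribution of $T$ outputs under one key.

Suppose that edits retain cosine similarity $\rho$, while independent generations almost never reach similarity $s<\rho^2$. For a stateless watermarker, the optimal detection batch has size $T^{\alpha+o(1)}$, where $\alpha=2\ln(1/\rho)/\ln(1/s)$. Two candidates per output attain this exponent, and $T^{o(1)}$ candidates cannot improve it. The lower bound is unconditional and uses an efficient distinguisher. Consequently, no stateless black-box watermark is both cryptographically undetectable and robust to edits of constant size.

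Memory at the watermarker removes this barrier. When $s<(1-\sqrt{1-\rho^2})/2$, we give a stateful, information-theoretic scheme that exactly preserves the joint distribution of any number of outputs. At semantic entropy $h\gg\ln T$, its detector needs only the original key and $T^{O(1/\ln(h/\ln T))}$ edited outputs. This exponent is optimal up to a constant factor.

## 1 Introduction

A provider that watermarks generated content wants to recognize that content later without lowering its quality. The strongest quality guarantee is *undetectability* (Christ et al., 2024): an observer without the key cannot distinguish the watermarked service from the original, even after many queries. *Distortion-freeness* asks this only of a single output. A distortion-free watermark can still favor the same kinds of content every time its key is used.

Yossef et al. (2026) construct a distortion-free watermark that needs only a sampling oracle and a semantic encoder. It draws $N$ candidates and chooses one according to a keyed score of its hashed embedding. They show that selection limits the single-output true-positive rate to $N$ times the false-positive rate, so they detect from batches.

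Batch detection requires many outputs to share a key, which is the situation that distortion-freeness does not cover. Yossef et al. measure the effect of key reuse experimentally. They leave open fixed-key bounds in terms of the candidate budget and the encoder's geometry, as well as robustness to adaptive edits.

We ask whether a black-box semantic watermark can be undetectable. Quantitatively, if $T$ outputs under one key must look unwatermarked, how large a batch $B$ does the key holder need? The answer depends on whether the watermarker remembers its earlier calls.

Our contributions are as follows.

1. We give a stateless watermark with $B=T^{\alpha+o(1)}$ that uses two candidates per output. If $\sqrt s<2\rho^2-1$, it also withstands an unbounded keyless adversary who chooses the prompts, the batch and the edits.
2. We prove that $\alpha$ is optimal among all stateless black-box schemes, including those that modify their samples. In particular, every robust scheme with polynomial $N$ and $B$ is efficiently distinguishable on some generator whose semantic entropy is linear in the embedding dimension.
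3. We give a stateful watermark that is perfectly undetectable and whose exponent tends to zero as semantic entropy grows. A lower bound matches this exponent up to a constant factor.

## 2 Related works

Selection among samples underlies SemStamp (Hou et al., 2024), the black-box text watermark of Bahri and Wieting (2024), and the work of Yossef et al. (2026), whose access model and entropy measure we adopt. Wu et al. (2024) show that reusing sampling randomness prevents exact preservation of the joint distribution, and Gunn et al. (2025) observe a loss of diversity in images. These results do not relate the lifetime of a key to the robustness of the watermark.

Pseudorandom codes give robust undetectable watermarks when the watermarker controls tokens or diffusion noise (Christ and Gunn, 2024; Gunn et al., 2025). Garg et al. (2025) rule out building these codes from generic cryptography. Christ et al. (2025) give a quasipolynomial attack on a broad class of constructions, using the low-degree Fourier weight of noise-tolerant predicates. Our lower bounds use the same Fourier principle. Restricting access to the generator lets us obtain a polynomial-time attack on every stateless scheme, whatever cryptography it uses. The observation that a secure black-box encoder must return one of its samples is due to Dedić et al. (2009). Our use of Markov's polynomial inequality follows the polynomial method (Nisan and Szegedy, 1994).

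Text watermarks have used state to avoid reusing randomness (Kuditipudi et al., 2024; Dathathri et al., 2024; Qiu et al., 2026). There, the state records key positions or exact contexts. In our setting, distinct outputs have correlated scores, so avoiding repetitions is insufficient. We use only the part of the key that is independent of the past, an idea familiar from feedback coding (Shayevitz and Feder, 2011). Our proof that enough of the key remains is related in spirit to the tensor-power rank bounds of Alon (2009).

## 3 Preliminaries

A generator assigns to each prompt $p$ a distribution $P_p$ on an output space $\mathcal X$. The normalized semantic encoder is a map $z$ from $\mathcal X$ to the unit sphere of $\mathbb R^d$.

A *black-box scheme* consists of a random key $K$, a watermarker and a detector. In each call, the watermarker receives $K$, a prompt $p$, and at most $N$ fresh independent samples from $P_p$. It may return any element of $\mathcal X$. It is *stateless* if it retains nothing between calls, and *stateful* otherwise. The detector receives $K$ and $B$ outputs, but no prompts, generation times or state. Both algorithms may use the encoder freely.

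Throughout, $\rho,s\in(0,1)$ are fixed and $T\ge2$. The positive constants $c,C$ depend only on $\rho$, $s$ and the exponent $a$ of the theorem at hand, and may change between occurrences.

## 4 Semantic Entropy under Key Reuse

**Definition 1 (Semantic entropy).** A distribution has *$(s,h)$-entropy* if two independent samples satisfy
$$\Pr[\langle z(X),z(X')\rangle\ge s]\le e^{-h}.$$
A generator has $(s,h)$-entropy if every $P_p$ does.

In the terminology of Yossef et al., the semantic entropy at radius $1-s$ is at least $h$.

We call $y$ a *$\rho$-edit* of $x$ if $\langle z(x),z(y)\rangle\ge\rho$. An *admissible channel* for a generator is a randomized map that always produces a $\rho$-edit and sends every $P_p$ to a distribution with $(s,h)$-entropy. It acts independently on each output and does not know the key.

**Definition 2 (Guarantees under key reuse).** For a given generator, a scheme is:

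- *$\beta$-sound* if every fixed batch is accepted with probability at most $\beta$ over the key.
- *$(T,\delta)$-undetectable* if no keyless observer making $T$ adaptive queries distinguishes it from the generator with advantage above $\delta$. The observer may know the generator.
- *$(T,B,\delta)$-robust* if, for every fixed sequence of $T$ prompts, every fixed list of $B$ distinct calls and every admissible channel, the edited outputs of those calls are accepted with probability at least $1-\delta$.
- *Adaptively $(T,B,\delta)$-robust* if the same acceptance probability holds when a keyless adversary chooses the prompts adaptively, then chooses $B$ distinct calls and arbitrary $\rho$-edits of their outputs.

The following heuristic explains why high entropy does not make key reuse harmless. Consider a cluster of embeddings $\sqrt s\,u+\sqrt{1-s}\,\xi$, where $u$ is a shared direction and $\xi$ is a random direction in high dimension. The cluster has very large entropy at any threshold above $s$. A random score of polynomial degree $k$ retains correlation $\rho^k$ under edits, so detection takes about $\rho^{-2k}$ outputs. Scores within the cluster share a component of variance $s^k$. The key therefore prefers some clusters to others, and this becomes visible after about $s^{-k}$ outputs. Eliminating $k$ suggests $B=T^\alpha$, where
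$$\alpha=\frac{2\ln(1/\rho)}{\ln(1/s)}.$$
Similar clusters motivate data-dependent hashing (Andoni and Razenshteyn, 2015). A stateful watermarker can learn the shared components and stop using them.

## 5 Method

Both schemes use a feature map $\psi$ that takes embeddings to unit vectors, and a standard Gaussian key $g$ in the feature space.

For the stateless scheme, $\psi$ is a random polynomial-size sketch with $\langle\psi(z),\psi(z')\rangle\approx\langle z,z'\rangle^k$ for an odd $k$ (Lemma 9). It is sampled once, independently of $g$.

**Algorithm 1: Stateless generation**

1. Draw $X^+,X^-\sim P_p$ and set $v=\big(\psi(z(X^+))-\psi(z(X^-))\big)/3$.
2. Draw $\xi\sim\mathcal N(0,1)$ and set $S=\langle g,v\rangle+\sqrt{1-\|v\|^2}\,\xi$.
3. Return $X^+$ if $S>0$, and $X^-$ otherwise.

For the stateful scheme, $k$ is even and $\psi(z)=z^{\otimes k}$ lies in the space $\mathrm{Sym}^k(\mathbb R^d)$ of symmetric tensors. The features of all $\rho$-edits of an output with embedding $z$ belong to the compact convex set
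$$\mathcal C(z)=\operatorname{conv}\{y^{\otimes k}:\|y\|=1,\ \langle y,z\rangle\ge\rho\}.$$
The state is the subspace $\Pi$ of key directions already used, initially $\{0\}$. Each call looks for an unused direction that is positive on all of $\mathcal C(z)$.

**Algorithm 2: Stateful generation**

1. Draw $X\sim P_p$. Let $M$ be the point of least norm in the projection of $\mathcal C(z(X))$ onto $\Pi^\perp$.
2. If $M=0$, return $X$. Otherwise set $u=M/\|M\|$ and replace $\Pi$ by $\Pi+\operatorname{span}(u)$.
3. Return $X$ if $\langle g,u\rangle>0$. Otherwise return a fresh sample from $P_p$.

The two schemes share a detector.

**Algorithm 3: Batch detection**

1. Given $Y_1,\dots,Y_B$, compute $w=\sum_b\psi(z(Y_b))$.
2. Accept if $w\ne0$ and $\langle g,w\rangle\ge\sqrt{2\ln(1/\beta)}\,\|w\|$.

For a fixed batch with $w\neq0$, the ratio $\langle g,w\rangle/\|w\|$ is standard normal. The detector is therefore $\beta$-sound.

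## 6 Theoretical Guarantees

We first state the guarantee and the limit for stateless schemes, and then those for stateful schemes.

**Theorem 3 (Stateless watermarking).** *Suppose $s<\rho^2$ and fix $a>\alpha$. Let there be at most $2^\ell$ prompts, and let the encoder take at most $2^D$ values. For $\beta,\delta\in(0,1/10]$, put $\Lambda=D+\ell+\ln(T/(\beta\delta))$, and suppose $h\ge C(\ell+\ln(T/\delta))$.*

*For a suitable $k$, Algorithms 1 and 3 are $\beta$-sound, $(T,\delta)$-undetectable and $(T,B,\delta)$-robust on every generator with $(s,h)$-entropy, whenever*
$$T^a(\Lambda/\delta)^C\le B\le T.$$
*If $\sqrt s<2\rho^2-1$, they are also adaptively $(T,B,\delta)$-robust. Both use $\operatorname{poly}(T,d,\Lambda,1/\delta)$ arithmetic operations and Gaussian draws.*

The lower bounds use the output space $\mathcal X_d=\{\pm1\}^d\times\mathbb F_{2^d}$ with the encoder $z(v,\mathrm{tag})=v/\sqrt d$. Call a scheme on $\mathcal X_d$ *$(T,B)$-valid at entropy $h$* if it is $\frac1{10}$-sound, $(T,\frac1{10})$-undetectable and $(T,B,\frac1{10})$-robust on every generator with $T$ prompts and $(s,h)$-entropy. Its key length and running time are unrestricted.

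**Theorem 4 (Limit for stateless schemes).** *Fix $0<a<\min(\alpha,1)$. If $T\ge C$ and $d\ge C\ln(NT)$, every stateless scheme that is $(T,B)$-valid at entropy $cd$ satisfies*
$$B\ge\frac{c\,T^a}{N^7\ln^2T}.$$
*This holds even if undetectability is required only for efficiently samplable generators and for distinguishers of size $\operatorname{poly}(T,N,d)$.*

Taking $T$ to be a sufficiently large polynomial in $d$ gives the following.

**Corollary 5 (No stateless undetectable semantic watermark).** *Fix any $\rho,s\in(0,1)$. Consider a stateless scheme on $\mathcal X_d$ with $N,B\le\operatorname{poly}(d)$ that is sound and robust, with errors at most $1/10$, on all generators with $(s,cd)$-entropy. For every large $d$, some efficiently samplable generator in this class admits a polynomial-size distinguisher with advantage above $1/10$.*

**Theorem 6 (Stateful watermarking).** *Algorithm 2 is $(T',0)$-undetectable for every generator and every $T'$. Suppose further that*
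$$s<\tfrac12\big(1-\sqrt{1-\rho^2}\big).$$
*For $\beta,\delta\in(0,1/10]$, put $\Gamma=\ln(1/\beta)/\delta$, and suppose $h\ge C\ln(T\Gamma)$. For a suitable $k$, Algorithms 2 and 3 are $\beta$-sound and $(T,B,\delta)$-robust on every generator with $(s,h)$-entropy, whenever*
$$\Gamma^C\,T^{C/\ln(h/\ln T)}\le B\le T.$$

**Theorem 7 (Limit for stateful schemes).** *If $T\ge C$, $N\le T$ and $d\ge C\ln T$, every scheme that is $(T,B)$-valid at entropy $cd$, stateful or not, satisfies*
$$2NB\ge T^{c/\ln(d/\ln T)}.$$

To compare the bounds, take $h=\ln^2T$ and $d=\lceil\ln^3T\rceil$. With two candidates, the smallest valid batch size is $T^{\alpha+o(1)}$ without state and $T^{\Theta(1/\ln\ln T)}$ with state. If instead $h=T^{\Omega(1)}$, a constant batch suffices with state, while stateless schemes still need $T^{\alpha-o(1)}$. For example, $\rho=0.95$ and $s=0.3$ satisfy all the geometric conditions above and give $\alpha\approx0.085$.

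## 7 Organization of the Appendices

Appendix A states the standard tools, derives pairwise separation from semantic entropy, and constructs the sketch. Appendix B proves Theorem 3 by following the posterior distribution of the key. Appendix C proves Theorem 4 by showing that robustness forces a bias between clusters. Appendix D proves Theorem 6. Its main step shows that a small subspace cannot come close to the sets $\mathcal C(z)$ for many separated points $z$. Appendix E proves Theorem 7.

## 8 Limitations and Future Work

- **Entropy.** The results are asymptotic. The constructions need much more semantic entropy than Yossef et al. measure for their image encoder. The lower bounds use synthetic generators, so they concern guarantees that hold for all generators.
- **Computation.** Algorithm 1 takes time polynomial in the planned lifetime $T$. Algorithm 2 has a key of dimension up to $d^k$ and solves a convex problem for which we give no efficient algorithm.
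- **Adversaries.** Theorem 6 gives undetectability for adaptive prompts, but robustness only for fixed prompts and independent edits. No adversary here may query the detector.
- **Parameters.** We do not claim that the conditions on $s$ for adaptive or stateful robustness are necessary. The exact stateless tradeoff for $N=T^{\Omega(1)}$ also remains open.

## 9 Conclusion

For a stateless black-box watermark, stability under edits and separation between generations determine a polynomial relation between the lifetime of a key and the detection batch. Neither cryptography nor additional entropy at the same radius improves its exponent. A stateful watermarker can use additional entropy to drive the exponent to zero while preserving the output distribution exactly.

## Appendix A: Formal Preliminaries

We use the following standard facts. See Vershynin (2018) for (F2) and (F4), and Janson (1997) for (F5).

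**(F1) Gaussian martingales.** Let $\iota_t$ be standard normal given the past, and let $\phi_t$ be determined by the past. Then $\exp(\lambda\sum\phi_t\iota_t-\frac{\lambda^2}2\sum\phi_t^2)$ has mean one for every real $\lambda$. Hence, for fixed $q,A\geq0$,
$$\Pr\Big[\big|\textstyle\sum\phi_t\iota_t\big|>q\sqrt{2A}\ \text{ and }\ \sum\phi_t^2\le q^2\Big]\le2e^{-A}.$$

**(F2) Johnson–Lindenstrauss.** A matrix with $L\ge C\epsilon^{-2}\ln(n/\delta)$ rows and independent $\mathcal N(0,1/L)$ entries preserves all inner products and squared norms of $n$ given unit vectors to within $\epsilon$, with probability at least $1-\delta$.

**(F3) Markov's polynomial inequality.** A real polynomial $q$ of degree at most $N$ satisfies $\max_{[0,1]}|q'|\le2N^2\max_{[0,1]}|q|$.

**(F4) Gaussian maxima.** Let $\xi$ be a standard Gaussian vector. For $n$ vectors $x_i$ of norm at most $r$, the variable $\max_i\langle\xi,x_i\rangle$ has mean at most $r\sqrt{2\ln n}$ and variance at most $r^2$. For unit vectors with pairwise inner products at most $s$, the Sudakov–Fernique inequality bounds its mean from below by $(1-o(1))\sqrt{2(1-s)\ln n}$, uniformly as $n\to\infty$.

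**(F5) Hermite polynomials.** The monic Hermite polynomial $\mathrm{He}_k$ has all its roots in $[-2\sqrt k,2\sqrt k]$. There is a linear map $J$ from $\mathrm{Sym}^k(\mathbb R^d)$ to polynomials in $\xi$ such that $J(y^{\otimes k})=\mathrm{He}_k(\langle\xi,y\rangle)$ for unit $y$, and $\|J(M)\|_2=\sqrt{k!}\,\|M\|$. Hypercontractivity gives $\|J(M)\|_p\le p^{k/2}\|J(M)\|_2$ for $p\ge2$.

The next lemma lets us compare outputs of different prompts.

**Lemma 8 (Entropy implies separation).** *Let $X,X'$ be independent samples from two possibly different distributions with $(s,h)$-entropy, and let $Z=\langle z(X),z(X')\rangle$. For every odd $j$,*
$$\mathbb EZ^{j+1}\le2(s^j+e^{-h}).$$
*For every fixed $s_1\in(s,1)$, we have $\Pr[|Z|>s_1]\le Ce^{-ch}$, with constants depending on $s$ and $s_1$.*

*Proof.* Suppose first that the two distributions coincide. Then $\mathbb EZ^j=\|\mathbb Ez(X)^{\otimes j}\|^2\ge0$. Since $j$ is odd,
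$$\mathbb EZ^{j+1}\le\mathbb E|Z|^j\le2\,\mathbb E\max(Z,0)^j\le2(s^j+e^{-h}).$$
In general $\mathbb EZ^{j+1}=\langle\mathbb Ez(X)^{\otimes(j+1)},\mathbb Ez(X')^{\otimes(j+1)}\rangle$, and Cauchy–Schwarz gives the same bound.

For the tail bound we may assume $h\ge\ln(1/s)$. Let $j$ be the largest odd integer with $s^j\ge e^{-h}$. Markov's inequality gives $\Pr[|Z|>s_1]\le4s^j/s_1^{j+1}\le Ce^{-ch}$. ∎

The following recursive sketch is a simple case of the approach of Ahle et al. (2020).

**Lemma 9 (Feature sketch).** *For $\gamma\in(0,1)$ and $L=\lceil Ck^2\gamma^{-2}(D+\ln(k/\delta))\rceil$, there is a random map $\psi$ into the unit sphere of $\mathbb R^L$, computable in $O(kL^2d)$ operations, with the following property. With probability at least $1-\delta$, all embeddings $z,z'$ in the encoder's range satisfy*
$$|\langle\psi(z),\psi(z')\rangle-\langle z,z'\rangle^k|\le\gamma.$$

*Proof.* Put $\psi_0=1$. Obtain $\psi_i(z)$ by applying a fresh matrix from (F2) to the unit vector $\psi_{i-1}(z)\otimes z$ and normalizing the result. Take $\epsilon=\gamma/(4k)$. Except with probability $\delta/k$,
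$$|\langle\psi_i(z),\psi_i(z')\rangle-\langle\psi_{i-1}(z),\psi_{i-1}(z')\rangle\langle z,z'\rangle|\le\frac{2\epsilon}{1-\epsilon}\le3\epsilon$$
for all $z,z'$. These errors add, so $\psi=\psi_k$ works. ∎

## Appendix B: Proof of the Stateless Guarantee

Fix $s_1\in(s,\rho^2)$ with $2\ln(1/\rho)/\ln(1/s_1)\le a$. For channel edits, put $\tau=\sqrt{s_1}$.

For adaptive edits, also require $\sqrt{s_1}<2\rho^2-1$, which says that $\arccos\sqrt{s_1}>2\arccos\rho$. Then
$$\tau_0=\rho\sqrt{s_1}+\sqrt{(1-\rho^2)(1-s_1)}=\cos(\arccos\sqrt{s_1}-\arccos\rho)$$
lies in $[\sqrt{s_1},\rho)$, and we fix $\tau\in(\tau_0,\rho)$. In both cases $\sqrt{s_1}\le\tau<\rho$.

### B.1 Geometry of adaptively edited batches

**Lemma 10 (Edited outputs remain spread out).** *In the adaptive case, let $k$ be odd and let $z_1,\dots,z_n$ be unit vectors with $|\langle z_i,z_j\rangle|\le s_1$ for $i\neq j$ and $ns_1^k\le1$. Let $y_1,\dots,y_B$ be unit vectors with $\langle y_b,z_b\rangle\ge\rho$. Then*
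$$\sum_{i\ne b}\langle y_b,z_i\rangle^{2k}\le2\tau^{2k}\ \text{ for every }b,\qquad\sum_{b,b'}\langle y_b,y_{b'}\rangle^k\le CB+B^2\tau^{2k}.\tag{1}$$

*Proof.* Put $r=\sqrt{(1-\rho^2)/(1-s_1)}$ and $\lambda=\rho-r\sqrt{s_1}\ge0$. Write $y_b=\lambda z_b+R_b$. Then $\|R_b\|^2\le1-2\lambda\rho+\lambda^2=r^2$, and $\lambda\sqrt{s_1}+r=\tau_0$.

The Gram matrix of the vectors $z_i^{\otimes k}$ has operator norm at most $1+ns_1^k\le2$. Thus $\sum_i\langle R_b,z_i\rangle^{2k}\le2r^{2k}$. Minkowski's inequality gives the first bound:
$$\Big(\sum_{i\ne b}\langle y_b,z_i\rangle^{2k}\Big)^{1/(2k)}\le\lambda s_1n^{1/(2k)}+2^{1/(2k)}r\le2^{1/(2k)}\tau_0.$$

For the second bound, join $b\ne b'$ by an edge when $\langle y_b,y_{b'}\rangle>\tau^2$. Choose a constant integer $m$ with $\lambda\sqrt{s_1+1/m}+r\le\tau$. Suppose some subgraph has minimum degree at least $m$, and let $(b,b')$ be a uniformly random directed edge of it.

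Given $b$, the mean of $z_{b'}$ has squared norm at most $s_1+1/m$. By the symmetry of the edge distribution,
$$\mathbb E\langle y_b,y_{b'}\rangle\le\lambda^2s_1+2\lambda r\sqrt{s_1+1/m}+r^2\le\tau^2,$$
a contradiction. The graph therefore has at most $mB$ edges. As $k$ is odd, each nonadjacent pair of distinct indices contributes at most $\tau^{2k}$ to the sum. ∎

### B.2 Parameters and the posterior of the key

We prove Theorem 3 with failure probabilities $O(\delta)$, after which $\delta$ can be rescaled. Let $\eta=c\delta/\sqrt\Lambda\le1/20$ for a sufficiently small $c$. Let $k$ be the least odd integer such that
$$\gamma:=s_1^k\le\eta/T\qquad\text{and}\qquad\tau^k\le\eta\rho^k.$$
Then $\rho^{-2k}\le CT^a\eta^{-C}$ and $1/\gamma\le\operatorname{poly}(T,1/\eta)$. The sketch of Lemma 9 gives the claimed running time.

Sample in advance two candidates $X^\pm_{t,p}$ for every time $t\le T$ and prompt $p$. In the channel case, also sample an edit of each candidate. Apply Lemma 8 and a union bound over the $O(T^24^\ell)$ pairs. With probability at least $1-\delta$, any two entries of this table that arise from different candidates have absolute cosine at most $s_1$. Fix such a table and an accurate sketch.

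Every possible batch now satisfies (1), where the $z_i$ are the embeddings of the $2T$ candidates actually used. In the adaptive case this is Lemma 10. In the channel case it follows directly from separation, since $2Ts_1^{2k}\le2s_1^k=2\tau^{2k}$.

Let $v_{t,p}$ be the vector that Algorithm 1 computes from $X^\pm_{t,p}$. Vectors with different indices have inner product at most $8\gamma/9\le\gamma$ in absolute value.

Write $v_t$ and $S_t$ for the values used at time $t$, and let $V_t$ have rows $v_1,\dots,v_t$. Let $\Sigma_t$ be $V_tV_t^\top$ with its diagonal replaced by ones, and put $\zeta_t=V_{t-1}v_t$. Then $\|\Sigma_t-I\|\le T\gamma\le\eta$, so $\|\Sigma_t^{-1}\|\le2$. Also $\|\zeta_t\|\le\eta/\sqrt T$.

The *transcript* consists of the adversary's coins, the prompts and the scores $S_t$. Each $v_t$ is determined by the earlier transcript, so the usual Gaussian conditioning formulas apply. Given the past, $S_t\sim\mathcal N(\mu_t,\sigma_t^2)$, where
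$$\mu_t=\langle m_{t-1},v_t\rangle,\qquad\sigma_t^2=1-\zeta_t^\top\Sigma_{t-1}^{-1}\zeta_t\in[1-2\eta^2/T,\,1].$$
After time $t$, the key is Gaussian with covariance $I-V_t^\top\Sigma_t^{-1}V_t\preceq I$ and mean
$$m_t=\sum_{i\le t}\iota_iu_i,\qquad\iota_i=\frac{S_i-\mu_i}{\sigma_i},\qquad u_i=\frac{v_i-V_{i-1}^\top\Sigma_{i-1}^{-1}\zeta_i}{\sigma_i}.$$
Each $\iota_i$ is standard normal given the past, and each $u_i$ is determined by the past.

For any vector $x$ and $i\le t$,
$$|\langle u_i-v_i,x\rangle|\le(\sigma_i^{-1}-1)\|V_tx\|+2\sigma_i^{-1}\|\zeta_i\|\,\|V_tx\|\le\frac{3\eta}{\sqrt T}\|V_tx\|.$$
Consequently,
$$\big\|(\langle u_i,x\rangle)_{i\le t}-V_tx\big\|\le3\eta\|V_tx\|.\tag{2}$$

### B.3 Undetectability

Define an ideal experiment in which the $S_t$ are independent standard normals. Its choices are fair coins. Averaged over all tables, it is therefore exactly the unwatermarked generator.

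For fixed $t$ and $p$, inequality (2) gives
$$\sum_{i<t}\langle u_i,v_{t,p}\rangle^2\le(1+3\eta)^2T\gamma^2\le2\eta^2/T.$$
By (F1), $\langle m_{t-1},v_{t,p}\rangle$ has Gaussian tails at this scale. Taking a maximum over prompts gives $\mathbb E\mu_t^2\le C(\ell+1)\eta^2/T$.

By the chain rule, the Kullback–Leibler divergence of the real transcript from the ideal one is
$$\tfrac12\sum_t\mathbb E\big[\mu_t^2+\sigma_t^2-1-\ln\sigma_t^2\big]\le C(\ell+1)\eta^2.$$
Pinsker's inequality bounds their total variation distance by $\delta$. Unseparated tables and inaccurate sketches add at most $2\delta$.

### B.4 Robustness

Apply (F1), with a union bound over times $b$, prompts $p$ and embeddings $y$. With probability at least $1-\delta$, the following hold simultaneously.

- For all $b$, we have $|\iota_b|\le C\sqrt\Lambda$ and $|\mu_b|\le C\eta\sqrt\Lambda$. Hence $|\iota_b-S_b|\le C\eta\sqrt\Lambda$.
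- For all $b,p,y$, put $q=14\eta|\langle v_{b,p},\psi(y)\rangle|$. If $\sum_{t\ne b}\langle u_t,\psi(y)\rangle^2\le q^2$, then $|\sum_{t\ne b}\iota_t\langle u_t,\psi(y)\rangle|\le Cq\sqrt\Lambda$.

Let $b$ be a call in the batch and let $y_b$ be its edited embedding. Put $x=\psi(y_b)$ and $\kappa_b=\operatorname{sign}(S_b)\langle v_b,x\rangle$. From (1), the accuracy of the sketch, and $\sqrt T\gamma\le\tau^k$, we obtain
$$\kappa_b\ge\frac{\rho^k-\sqrt2\,\tau^k-2\gamma}3\ge\frac{\rho^k}4,\qquad\Big(\sum_{t\ne b}\langle v_t,x\rangle^2\Big)^{1/2}\le2\tau^k\le8\eta\kappa_b.$$
In particular $\|V_Tx\|\le2\kappa_b$. By (2),
$$|\langle u_b-v_b,x\rangle|\le6\eta\kappa_b,\qquad\sum_{t\ne b}\langle u_t,x\rangle^2\le(14\eta\kappa_b)^2.$$
Separating the term $t=b$ in $m_T$ and using the two events above gives
$$\langle m_T,\psi(y_b)\rangle\ge\kappa_b\big(|S_b|-C\eta\sqrt\Lambda\big)\ge\kappa_b(|S_b|-\delta/4).\tag{3}$$

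In the ideal experiment, the batch and its weights $\kappa_b$ depend only on the signs of the scores and the adversary's coins. They are independent of the magnitudes $|S_b|$. By Markov's inequality, the calls with $|S_b|<\delta$ carry at least half the total weight with probability at most $2\delta$.

This event is determined by the transcript, so its probability in the real experiment is at most $3\delta$. Outside it, summing (3) gives
$$\langle m_T,w\rangle\ge\frac\delta4\sum_b\kappa_b\ge\frac{\delta B\rho^k}{16}.$$
By (1), $\|w\|^2\le CB+2B^2\tau^{2k}$. Therefore
$$\frac{\langle m_T,w\rangle}{\|w\|}\ge c'\delta\min\big(\rho^k\sqrt B,\ \eta^{-1}\big)\ge2\sqrt\Lambda,$$
where $c'$ does not depend on $\eta$. The last step uses the choice of $\eta$ and the lower bound on $B$.

Given the transcript, $\langle g,w\rangle/\|w\|$ is Gaussian with this mean and variance at most one. Since $2\sqrt\Lambda\ge\sqrt{2\ln(1/\beta)}+\sqrt{2\ln(1/\delta)}$, the detector rejects with conditional probability at most $\delta$. This proves Theorem 3. ∎

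## Appendix C: Proof of the Stateless Limit

We first reduce to schemes that select a sample. We then show that robustness creates a bias toward some clusters, and give a test that finds it.

### C.1 Hard generators and edits

Since $a<\alpha$, we can choose rational $\rho_1\in(\rho,1)$ and $\sigma\in(0,\sqrt s)$ with $\rho_1\le\sigma^a$.

For $u\in\{\pm1\}^d$, let $\mathcal N_\sigma(u)$ be the product distribution on the cube with mean $\sigma u$. Write $U_\sigma f(u)=\mathbb E_{v\sim\mathcal N_\sigma(u)}f(v)$. This operator multiplies each Fourier coefficient $\hat f(S)$ by $\sigma^{|S|}$. Norms of functions are taken under the uniform distribution.

Identify the cube with $\mathbb F_{2^d}$, and let $\pi$ be a uniformly random polynomial of degree at most $N$ over this field. Our generators output $(v,\pi(v))$, where $v$ is drawn from a mixture
$$Q_{u,\theta}=(1-\theta)\,\mathrm{Unif}+\theta\,\mathcal N_\sigma(u).$$
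Given the components of two independent samples, their cosine is an average of $d$ independent signs with mean at most $\sigma^2$. Hoeffding's inequality shows that every such generator has $(s,(s-\sigma^2)^2d/2)$-entropy.

The edit channel erases the tag and replaces $v$ by $v'\sim\mathcal N_{\rho_1}(v)$. In the exceptional case $\langle v,v'\rangle<\rho d$, it keeps $v$. The channel preserves the uniform distribution on the cube, so it is admissible for the *uniform generator*, in which $\theta=0$ for every prompt.

We classify $v$ as belonging to the cluster of $u$ if $\langle v,u\rangle\ge\sigma d/2$. This misidentifies a sample's component with probability at most $e^{-\sigma^2d/8}$. Since $d\ge C\ln(NT)$, the probability of any misclassified candidate or exceptional edit in $T$ calls is at most $10^{-3}$.

Assume that each call draws exactly $N$ candidates. Call its output *stray* if it is not one of them. The values of $\pi$ are $(N+1)$-wise independent, so a call returns a correctly tagged stray with probability at most $2^{-d}$, averaged over $\pi$. Over $T$ calls, this probability is also at most $10^{-3}$.

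Let $I$ be the least index of a candidate equal to the output, with $I=1$ for a stray. Write $\omega=(K,\pi)$. For fixed $\omega$ and prompt $p$, the index $I$ is a randomized function of $v_1,\dots,v_N$. This function does not depend on $u$ or $\theta$.

### C.2 Robustness forces a smooth bias

For fixed $\omega$ and $p$, define
$$f(v)=\sum_{i=1}^N\Pr[I=i\mid v_i=v,\text{ the other candidates are uniform}].$$
This is the density of $v_I$ under the uniform generator. Thus $0\le f\le N$ and $\mathbb Ef=1$. The function $\bar f=f-1$ satisfies $\|\bar f\|_2^2\le N$.

On the uniform generator, apply undetectability to the test that checks tags. It shows that $B$ calls on prompt $p$ contain a stray with probability at most $0.101$, averaged over $\pi$.

By robustness, the detector therefore accepts $B$ independent samples of density $U_{\rho_1}f$ with probability at least $0.79$, averaged over $\omega$. By soundness, it accepts uniform samples with probability at most $0.1$.

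The total variation distance between these two product distributions thus has mean at least $2/3$. Call $p$ *good* for $\omega$ if this distance is at least $1/3$. Each prompt is good with probability at least $1/2$.

For a good prompt, the inequality $4\,\mathrm{TV}^2\le\chi^2$ gives $(1+\|U_{\rho_1}\bar f\|_2^2)^B\ge13/9$. Hölder's inequality now yields
$$\frac1{3B}\le\|U_{\rho_1}\bar f\|_2^2\le\sum_{S\neq\emptyset}\sigma^{2a|S|}\hat f(S)^2\le\|U_\sigma\bar f\|_2^{2a}N^{1-a}.$$
Hence
$$\|U_\sigma\bar f\|_2^2\ge(3BN)^{-1/a}.\tag{4}$$

### C.3 The scheme cannot correct the bias

A scheme might notice several candidates from one cluster and compensate for its preference. It cannot do so for every mixture weight. For candidates drawn from $Q_{u,\theta}$, let
$$q_u(\theta)=\Pr[\text{candidate }I\text{ came from the cluster}]-\theta.$$
Conditioning on the components of the candidates shows that $q_u$ is a polynomial of degree at most $N$. Only outcomes with exactly one cluster candidate contribute to the linear term of the probability, so
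$$q_u'(0)=U_\sigma f(u)-1=U_\sigma\bar f(u).$$

Let $\Theta=\{j/(2N^2):0\le j\le2N^2\}$. Every point of $[0,1]$ is within $1/(4N^2)$ of $\Theta$. Two applications of (F3) give
$$\max_\Theta|q_u|\ge\tfrac12\max_{[0,1]}|q_u|\ge\frac{|U_\sigma\bar f(u)|}{4N^2}.$$
Choose $u$ and $\theta\in\Theta$ uniformly. Since $|\Theta|\le3N^2$, inequality (4) shows that every good prompt satisfies
$$\mathbb E_{u,\theta}\,q_u(\theta)^2\ge V:=\frac{(3BN)^{-1/a}}{48N^6}.\tag{5}$$

### C.4 The distinguisher

The bias may be small on most clusters or large on a few, so the test uses a random sample size for each prompt.

Let $R=\lfloor T/(100(1+\ln T))\rfloor$. Give the prompts independent uniform parameters $(u_p,\theta_p)$. For each $p\le R$, draw an independent integer $n_p\in[1,T]$ with $\Pr[n_p\ge m]=1/m$ for $1\le m\le T$. By Markov's inequality, $\sum_pn_p\le T$ with probability at least $0.99$. If this fails, the test stops without an alarm.

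Otherwise the test queries each prompt $p\le R$ exactly $n_p$ times. It raises an alarm if a tag is wrong, or if for some $p$ the fraction of outputs classified in the cluster differs from $\theta_p$ by more than $\sqrt{\ln T/n_p}$. On the unwatermarked generator, Hoeffding's inequality bounds the alarm probability by $2/T+10^{-3}$.

Suppose that $V\ge C_1\ln^2T/T$ for a large constant $C_1$. Say that $p$ *deviates* if the condition on the fraction holds for the true components of the selected candidates. We define this event by running all $\sum_p n_p$ calls. Because the scheme is stateless, these events are independent across prompts given $\omega$.

Write $q=q_{u_p}(\theta_p)$. If $n_p\ge4\ln T/q^2$, then $p$ deviates with probability at least $1/2$, by Hoeffding's inequality. If $q^2\ge5\ln T/T$, then $n_p$ is this large with probability at least $q^2/(5\ln T)$. By (5), a good prompt deviates with probability at least
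$$\frac{V-5\ln T/T}{10\ln T}\ge\frac V{20\ln T}.$$

The fraction of good prompts among the first $R$ has mean at least $1/2$. It is therefore at least $1/10$ with probability at least $4/9$. In that case no prompt deviates with probability at most $\exp(-RV/(200\ln T))\le0.01$.

A deviation causes an alarm unless the query budget is exceeded, a candidate is misclassified, or a correctly tagged stray occurs. The alarm probability thus exceeds $0.4$. By averaging, some fixed choice of $\pi$ and $(u_p,\theta_p)_p$ gives advantage above $1/10$, a contradiction.

Hence $V<C_1\ln^2T/T$. Substituting (5) and using $a<1$ gives $B\ge cT^a/(N^7\ln^2T)$. All generators and both tests in this proof have size polynomial in $T,N,d$. This proves Theorem 4. ∎

## Appendix D: Proof of the Stateful Guarantee

Put
$$\nu_0=\rho\sqrt{1-s}-\sqrt{(1-\rho^2)s}.$$
The condition on $s$ in Theorem 6 is equivalent to $\nu_0>\sqrt s$. When it holds, fix $\nu\in(\sqrt s,\nu_0)$.

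### D.1 Perfect undetectability

Condition on all earlier prompts, samples and values $\langle g,u_i\rangle$. By induction, the projection of $g$ onto $\Pi^\perp$ is still standard Gaussian. The next direction $u$ is a unit vector in $\Pi^\perp$ determined by this history, the new prompt and $X$. The sign of $\langle g,u\rangle$ is therefore a fair coin independent of all of them.

When $M=0$, there is no direction to use, and the return of $X$ in step 2 is to be carried out with the same coin rule: a private fair coin takes the place of the sign in step 3, so that $X$ is returned on heads and a fresh sample on tails. We adopt this convention throughout. It ensures that the probability of keeping $X$ is $1/2$ for every value of $X$.

Thus, given the past, each call chooses between two independent samples of $P_p$ by an independent fair coin. Its output has law $P_p$. This holds for every generator and any number of calls.

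### D.2 Unused directions with a large margin

**Lemma 11 (Separated caps escape every small subspace).** *Let $k\ge C$ be even. Let $z_1,\dots,z_n$ be unit vectors with pairwise inner products at most $s$, and suppose $H=\ln n\ge Ck$. If a subspace $\Pi\subseteq\mathrm{Sym}^k(\mathbb R^d)$ has dimension at most $(\nu^2H/k)^k$, then*
$$\max_i\operatorname{dist}(\mathcal C(z_i),\Pi)\ge\nu^k.$$

*Proof.* We also write $\Pi$ for the orthogonal projection. Suppose that every $\mathcal C(z_i)$ contains a tensor $M_i$ with $\|M_i-\Pi M_i\|<\nu^k$. Write $M_i=\mathbb Ey_i^{\otimes k}$, where $y_i$ is a random unit vector with $\langle y_i,z_i\rangle\ge\rho$.

Let $\xi$ be an independent standard Gaussian vector, and let $i^*$ maximize $\langle\xi,z_i\rangle$. We bound the quantity
$$\Phi=\mathbb E_\xi\,J(M_{i^*})(\xi)=\mathbb E\,\mathrm{He}_k(\langle\xi,y_{i^*}\rangle)$$
from both sides.

*Lower bound.* Fix $\nu<\nu_1<\nu_2<\nu_0$, and condition on the $y_i$. Put $r=\sqrt{(1-\rho^2)/s}$ and $\lambda=\rho+r\sqrt{1-s}$. The vectors $R_i=y_i-\lambda z_i$ satisfy $\|R_i\|^2\le1-2\lambda\rho+\lambda^2=r^2$. Moreover, $\lambda\sqrt{1-s}-r=\nu_0$.

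By (F4) and Chebyshev's inequality, for large $H$ we have, with probability at least $1/2$,
$$\langle\xi,y_{i^*}\rangle\ge\lambda\max_i\langle\xi,z_i\rangle-\max_i\langle\xi,-R_i\rangle\ge\nu_2\sqrt{2H}.$$
The root bound in (F5) gives $\mathrm{He}_k(x)\ge(x-2\sqrt k)^k$ for $x\ge2\sqrt k$. Since $k$ is even, it also gives $\mathrm{He}_k\ge-(4\sqrt k)^k$ everywhere. Using $H\ge Ck$,
$$\Phi\ge\tfrac12\big(\nu_2\sqrt{2H}-2\sqrt k\big)^k-(4\sqrt k)^k\ge\tfrac14\big(\nu_1\sqrt{2H}\big)^k.$$

*Upper bound.* Let $(e_j)$ be an orthonormal basis of $\Pi$. Since $\|M_i\|\le1$, Cauchy–Schwarz gives
$$\mathbb E\max_i|J(\Pi M_i)|\le\mathbb E\Big(\sum_jJ(e_j)^2\Big)^{1/2}\le\sqrt{k!\dim\Pi}\le(\nu\sqrt H)^k.$$
For the residuals, use (F5) with $p=2H/k$ and the bound $k!\le e\sqrt k\,(k/e)^k$:
$$\mathbb E\max_i|J(M_i-\Pi M_i)|\le n^{1/p}p^{k/2}\sqrt{k!}\,\nu^k\le2k^{1/4}\big(\nu\sqrt{2H}\big)^k.$$
Thus $\Phi\le(1+2k^{1/4})(\nu\sqrt{2H})^k$. Since $\nu<\nu_1$, this contradicts the lower bound for $k\ge C$. ∎

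### D.3 Robustness

Let $Q=h/\ln T$ and $k_*=2\ln T/\ln Q$. Let $k$ be the least even integer that is at least $k_*+C_0\ln\Gamma$, for a large constant $C_0$. Taking the constant in $h\ge C\ln(T\Gamma)$ large makes $h/k$ larger than any required constant.

The function $x\mapsto(\nu^2h/(4x))^x$ is then increasing on $[k_*,k]$. Its value at $k_*$ is at least $Q^{k_*/2}=T$. Hence
$$T\le\big(\nu^2h/(4k)\big)^k.\tag{6}$$

Fix the prompts and the batch. For each call, sample in advance the first candidate $X_t$ and the replacement $X'_t$, together with their edits $Y_t,Y'_t$. The state before call $t$ has dimension less than $T$ and depends only on $X_1,\dots,X_{t-1}$.

Given this state, the set of outputs $x$ with $\operatorname{dist}(\mathcal C(z(x)),\Pi)<\nu^k$ has probability less than $e^{-h/4}$. Otherwise, two samples conditioned on this set would have cosine at least $s$ with probability at most $e^{-h/2}$. A union bound would then produce $\lceil e^{h/4}\rceil$ members of the set with all pairwise cosines below $s$. This contradicts Lemma 11 and (6).

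Except with probability $Te^{-h/4}\le\delta/2$, every call therefore has $\|M\|\ge\nu^k$. We work on this event, which depends only on the $X_t$.

Index the batch by $b$, and put
$$A_b=z(Y_b)^{\otimes k},\qquad A'_b=z(Y'_b)^{\otimes k},\qquad\Delta_b=\tfrac12(A_b-A'_b).$$
The least-norm point $M$ of a convex set satisfies $\langle M,x\rangle\ge\|M\|^2$ throughout that set. Since $u_b$ is orthogonal to the earlier state, this gives $\langle u_b,A_b\rangle\ge\nu^k$.

Put $\gamma=4s^{k-1}$. Since $e^{-h}\le s^{k-1}$, Lemma 8 gives $\|\mathbb EA'_b\|^2\le\gamma$. It also shows that $\Omega=\|\sum_b(A_b+A'_b)\|$ satisfies $\mathbb E\Omega^2\le2B+4B^2\gamma$.

Given all the $X_t$, the variables $\langle u_b,A'_b\rangle$ are independent, lie in $[-1,1]$, and have means of absolute value at most $\sqrt\gamma$. Their sum has second moment at most $B+B^2\gamma$.

Now condition on all samples and edits. The $u_b$ are fixed orthonormal vectors, so the variables $\iota_b=\langle g,u_b\rangle$ are independent standard normals. Put $\epsilon_b=\operatorname{sign}\iota_b$, and let $g_\perp$ be the component of $g$ orthogonal to these $u_b$.

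The detector computes $w=\frac12\sum_b(A_b+A'_b)+\sum_b\epsilon_b\Delta_b$. Since $k$ is even, all inner products among the $A_b,A'_b$ are nonnegative. Hence $\|w\|$ and $\|\sum_b\epsilon_b\Delta_b\|$ are both at most $\Omega$. Expand
$$\langle g,w\rangle=\sum_b|\iota_b|\langle u_b,\Delta_b\rangle+\sum_{b\ne b'}\epsilon_b\iota_{b'}\langle u_{b'},\Delta_b\rangle+\Big\langle g_\perp,\sum_b\epsilon_b\Delta_b\Big\rangle+\frac12\Big\langle g,\sum_b(A_b+A'_b)\Big\rangle.$$

The first term has mean $\sqrt{2/\pi}\sum_b\langle u_b,\Delta_b\rangle$ and variance at most $B$. In the second term, summands belonging to different unordered pairs are orthogonal. Its second moment is at most $2\sum_{b,b'}\langle u_{b'},\Delta_b\rangle^2\le2B$, by Bessel's inequality. The last two terms each have second moment at most $\Omega^2$.

Apply Markov's inequality to these second moments. With total probability at least $1-\delta$,
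$$\langle g,w\rangle\ge\frac{B\nu^k}{\sqrt{2\pi}}-\frac{C(\sqrt B+B\sqrt\gamma)}{\sqrt\delta},\qquad\|w\|\le\frac{C(\sqrt B+B\sqrt\gamma)}{\sqrt\delta}.$$
The detector then accepts provided $\nu^{2k}\ge C\Gamma\gamma$ and $B\ge C\Gamma\nu^{-2k}$. The first condition holds because $\nu^2>s$ and $k\ge C_0\ln\Gamma$. The second follows from $B\ge\Gamma^CT^{C/\ln Q}$. This proves Theorem 6. ∎

## Appendix E: Proof of the Stateful Limit

A stateful watermarker may store samples and release them later. We therefore argue about the entire pool of $NT$ samples.

Use the uniform generator and the channel of Appendix C, now with $\pi$ of degree at most $NT$. Query one prompt $T$ times, and let $v_1,\dots,v_T$ be the cube components of the outputs. Put
$$k=\lceil C_0\ln(2NB)\rceil,\qquad D_k=\sum_{j\le k}\binom dj,$$
for a large constant $C_0$. We will prove
$$T\le CB^3D_k\ln(2NT).\tag{7}$$
We may assume $T\ge4B^2$, since otherwise (7) is immediate.

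**A typical event.** Let $\chi(v)$ be the vector of Fourier characters of degrees $1$ through $k$. With probability at least $0.989$, unwatermarked outputs are correctly tagged, are distinct, and satisfy $\|\sum_t\chi(v_t)\|^2\le100D_kT$. By undetectability, watermarked outputs have these properties with probability at least $0.889$.

Averaged over $\pi$, a correctly tagged output outside the pool occurs with probability at most $T2^{-d}$. Let $\mathcal E$ be the event that the outputs have the three properties and all belong to the pool. Then $\Pr[\mathcal E]\ge0.88$.

**A hybrid argument.** Choose a uniformly random list $t_1,\dots,t_B$ of distinct calls. Obtain $y_b\sim\mathcal N_{\rho_1}(v_{t_b})$ by multiplying $v_{t_b}$ coordinatewise by an independent noise vector. Let $r_1,\dots,r_B$ be independent uniform points, and let $F_K$ be the detector's acceptance probability on a batch with erased tags.

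Given $\mathcal E$, robustness shows that $F_K(y_1,\dots,y_B)$ has mean at least $0.77$. Soundness shows that $F_K(r_1,\dots,r_B)$ has mean at most $0.12$. Replace the arguments one at a time. For some fixed $j$, the function
$$\varphi=U_{\rho_1}F-\mathbb E_vF(v),\qquad F(v)=F_K(y_1,\dots,y_{j-1},v,r_{j+1},\dots,r_B),$$
satisfies
$$\mathbb E\Big[\frac1{T-j+1}\sum_{t\notin\{t_1,\dots,t_{j-1}\}}\varphi(v_t)\ \Big|\ \mathcal E\Big]\ge\frac1{2B}.\tag{8}$$

Split $\varphi$ into its Fourier parts $\varphi^{\le k}$ and $\varphi^{>k}$. The function $\varphi$ has mean zero and $|\varphi|\le1$. Hence
$$\|\varphi^{\le k}\|_2\le1,\qquad|\varphi^{\le k}|\le\sqrt{D_k},\qquad|\varphi^{>k}|\le2\sqrt{D_k}.$$
The noise operator also gives $\|\varphi^{>k}\|_2\le\rho_1^k$.

**Low degrees.** On $\mathcal E$, Cauchy–Schwarz gives $|\sum_{t\le T}\varphi^{\le k}(v_t)|\le10\sqrt{D_kT}$. Removing $j-1$ terms changes this sum by at most $B\sqrt{D_k}$. The low-degree part therefore contributes at most $C\sqrt{D_k/T}$ to (8).

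**High degrees.** Fix the key, the noise vectors and the $r_b$. These are independent of the pool's cube components $x_1,\dots,x_{NT}$.

For each list $\mathbf i$ of $j-1$ pool indices, let $\varphi_{\mathbf i}$ be the function obtained when those pool elements are the first $j-1$ members of the batch. Put
$$Z_{\mathbf i}=\sum_{i\notin\mathbf i}\varphi^{>k}_{\mathbf i}(x_i)^2.$$
Given the elements indexed by $\mathbf i$, the summands are independent, lie in $[0,4D_k]$, and have mean at most $\rho_1^{2k}$. Using $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac{Z_{\mathbf i}}{4D_k}\Big)\le\exp\Big(\frac{2NT\rho_1^{2k}}{4D_k}\Big).$$
There are at most $(NT)^B$ lists, so Jensen's inequality gives
$$\mathbb E\max_{\mathbf i}Z_{\mathbf i}\le4D_kB\ln(NT)+2NT\rho_1^{2k}.$$
Conditioning on $\mathcal E$ increases this bound by at most a constant factor. On $\mathcal E$, the outputs are distinct pool elements, so the high-degree average in (8) is at most $(2\max_{\mathbf i}Z_{\mathbf i}/T)^{1/2}$.

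**Combining the bounds.** We have shown that
$$\frac1{2B}\le C\sqrt{\frac{D_kB\ln(2NT)}T}+C\sqrt N\,\rho_1^k.$$
For large $C_0$, the last term is at most $1/(4B)$. This proves (7).

Finally, suppose that $k\le c_1\ln T/\ln(d/\ln T)$ for a small constant $c_1$. Then $3\ln B\le\frac14\ln T$, and
$$\ln D_k\le k\ln\frac{ed}k=k\ln\frac d{\ln T}+k\ln\frac{e\ln T}k\le\tfrac14\ln T.$$
Since $N\le T$, this contradicts (7) for large $T$. Hence $\ln(2NB)\ge c\ln T/\ln(d/\ln T)$, which proves Theorem 7. ∎
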